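\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}

\title{A Short Proof of Universal Approximation for\\ Constrained Monotonic Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network with non-negative weights and non-decreasing activations is monotone by construction. Runje and Shankaranarayana showed that networks of this kind, with activations built from ReLU or a similar function, approximate every continuous monotone function on a compact subset of $\R^k$ using at most $k$ hidden layers. Their proof rests on a theorem of Daniels and Velikova, which uses smoothing, the implicit function theorem and threshold networks. Later constructions are more elementary, but treat only cubes or finite sets and exceed the depth bound when $k\le2$. We prove the full statement in under a page, using compactness and one explicit formula. The formula shows that two level sets of a monotone function are separated by a graph over $k-1$ of the variables. As a complement, we show that the exact number of hidden layers required is $\min(k,3)$, which answers a question of Mikulincer and Reichman.
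\end{abstract}

\noindent\textbf{Keywords:} monotonicity $\cdot$ deep learning $\cdot$ universal approximation

\section{Introduction}

Models used in lending, insurance and medicine are often required to respond monotonically to their inputs. Restricting the signs of the weights enforces this requirement, but it may also exclude functions one wishes to learn. With ReLU, for example, only convex functions remain. A constrained architecture therefore needs its own universal approximation theorem. Runje and Shankaranarayana \cite{runje} proved one for their constrained monotonic networks: $k$ hidden layers suffice for every continuous monotone function on every compact subset of $\R^k$.

The known proofs of such results are of two kinds:
\begin{enumerate}
\item Approximation by induction: the target is decomposed into levels, and the equation of each level is solved for the last variable \cite{daniels,runje}. This requires making the target smooth and strictly increasing first, and converting threshold units to the intended activation afterwards.

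\item Approximation by interpolation: a network with three hidden layers is fitted to finitely many points, layer by layer \cite{mikulincer,sartor}. These are the simplest arguments we know of, but arbitrary compact sets and the dimensions $k=1,2$ need additional work.
\end{enumerate}
Both are described in the next section.

Our proof keeps the outline of the first kind and removes its analysis. The observation is that no level ever has to be found exactly. It is enough to pass a graph through the gap between two different levels, and such a graph can be written down directly, whatever the domain and however irregular the continuous monotone target.

This paper contains the following:
\begin{enumerate}
\item A self-contained proof of the theorem of \cite{runje} (Theorem~\ref{thm:main}), made of two short lemmas and an induction. All of it is in Appendix~\ref{app:main}.

\item A determination of the exact depth, $\min(k,3)$, which the main proof does not use. The upper bound is essentially known \cite{mikulincer}. To our knowledge, the necessity of a third hidden layer is new.

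\item A comparison with the earlier proofs.
\end{enumerate}

\section{Related work}

We review the activations involved, then the two kinds of proof, and finally the ideas we borrow from general approximation theory.

\subsection{Activation functions}

Non-negative combinations and compositions of non-decreasing convex functions are convex, so one convex activation is not enough. In \cite{runje}, the authors derive from a convex activation $\breve\rho$ a concave one, $\hat\rho$, and a saturated one, $\tilde\rho$, and divide the neurons of each layer among the three. Their approximation argument uses only $\tilde\rho$, and so does ours.

\subsection{Approximation by induction}

The closest work is Theorem 3.1 of Daniels and Velikova \cite{daniels}, whose proof is reproduced in \cite{runje}. It writes $f$ as an integral of Heaviside functions of $f-v$, solves $f=v$ for $x_k$ by the implicit function theorem, and approximates the solution by induction. The plan of summing over levels and spending one layer per variable is theirs. In \cite{runje}, two further lemmas transfer the result to $\tilde\rho$.

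\subsection{Approximation by interpolation}

In \cite{mikulincer}, the authors interpolate monotone data with three hidden layers of threshold units, which detect half-spaces, orthants and unions of orthants. Interpolating on a grid then gives uniform approximation on a cube. They ask whether two hidden layers would do. In \cite{sartor}, the construction on finite sets is extended to activations that saturate on alternating sides.

\subsection{Universal approximation property}

Approximating a function by adding up functions that separate its level sets is a classical device. It appears in the proof of the Stone--Weierstrass theorem in \cite{brosowski}; see \cite{minguzzi} for a Stone--Weierstrass theorem for monotone functions. Lemma~\ref{lem:levels} is this device. For unconstrained networks, proofs by separation of compact sets are given in \cite{monico,sung}, and our recursive notation follows \cite{monico}. Those proofs proceed by correcting a residual, which in our setting would not be monotone.

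The formula behind Lemma~\ref{lem:graph} is a one-sided variant of McShane's Lipschitz envelope \cite{mcshane}. What we add is its use in place of the implicit function of \cite{daniels}. None of the results cited in this section is assumed below.

\section{Constrained neural networks}

We write $\vx\le\vy$ if $x_i\le y_i$ for all $i$. A function $f$ on $K\subseteq\R^k$ is \emph{monotone} if $f(\vx)\le f(\vy)$ for all $\vx\le\vy$ in $K$. A function \emph{separates $A$ from $B$} if it is strictly positive on $A$ and strictly negative on $B$.

The function $f=\min(x_1,x_2)$ on $[0,3]^2$ illustrates the idea:
\begin{itemize}
\item The level $f=2$ contains a vertical segment, so it cannot be solved for $x_2$. The earlier induction has to alter $f$ before it can begin.
\item The set $\{f\ge2\}$ is nevertheless separated from $\{f\le1\}$ by $x_2+h(x_1)$, where $h(x_1)=2\min(x_1-2,0)-\frac32$. This $h$ is continuous and monotone, and it has one variable fewer than $f$.
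\end{itemize}
This section gives the definitions and statements. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Constrained monotone layers}

Let $\breve\rho:\R\to\R$ be non-decreasing, convex and bounded below, with
\[
r=\breve\rho(1)-\inf\breve\rho>0 .
\]
Examples are ReLU and ELU. The condition $r>0$ is implicit in \cite{runje}, whose proof divides by $r$, and the theorem is false without it (Appendix~\ref{app:depth}). As in \cite{runje}, put\footnote{The appendix of the arXiv version of \cite{runje} prints $-\hat\rho(1)$ for the constant in the second branch. The limits computed there use $+\breve\rho(1)$, which makes the branches meet.}
\[
\hat\rho(x)=-\breve\rho(-x),\qquad
\tilde\rho(x)=\begin{cases}
\breve\rho(x+1)-\breve\rho(1)&\text{if }x<0,\\
\hat\rho(x-1)+\breve\rho(1)&\text{if }x\ge0.
\end{cases}
\]
Both branches are continuous and non-decreasing, and they vanish at $0$. Their limits at $-\infty$ and $+\infty$ are $-r$ and $r$ respectively. Hence
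\[
\sigma=\frac12+\frac{\tilde\rho}{2r}
\]
is continuous and non-decreasing, with limits $0$ and $1$.

\begin{definition}[Constrained networks with $d$ hidden layers]
Let $\M_0$ consist of the functions $c+\sum_i w_ix_i$ with $c\in\R$ and $w_i\ge0$. For $d\ge1$, let $\M_d$ consist of the finite sums
\[
c+\sum_j w_j\,\tilde\rho(g_j),\qquad c\in\R,\quad w_j\ge0,\quad g_j\in\M_{d-1}.
\]
\end{definition}

Placing the networks for the $g_j$ side by side, with zero weights between them, shows that a member of $\M_d$ is a fully connected network with $d$ hidden layers and a linear output. It is a network of \cite{runje} in which the combined activation $\rho$ selects $\tilde\rho$ at every hidden neuron. The following facts are immediate:
\begin{itemize}
\item the members of $\M_d$ are continuous and monotone;
\item $\M_d$ contains the constants and is closed under non-negative linear combinations;
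\item if $g\in\M_{d-1}$ and $\lambda>0$, then $\sigma(\lambda g)\in\M_d$.
\end{itemize}

\subsection{Building approximations by composition of monotone layers}

The first lemma removes a variable. It does not involve networks.

\begin{lemma}\label{lem:graph}
Let $A,B\subset\R^k$ be non-empty compact sets such that $\va\not\le\vb$ for all $\va\in A$ and $\vb\in B$. Then there is a continuous monotone function $h$ on $\R^{k-1}$ (a constant if $k=1$) such that $x_k+h(x_1,\dots,x_{k-1})$ separates $A$ from $B$.
\end{lemma}

The second lemma adds a layer.

\begin{lemma}\label{lem:levels}
Let $f$ be continuous on a non-empty compact set $K\subset\R^k$, and let $d\ge1$. Suppose that whenever $\min f\le s<t\le\max f$, some member of $\M_{d-1}$ separates $\{f\ge t\}$ from $\{f\le s\}$. Then $f$ is a uniform limit on $K$ of members of $\M_d$.
\end{lemma}

Induction on $k$ now gives the theorem of \cite{runje}. Layers are counted as in \cite{daniels}, from which \cite{runje} takes the bound, so the linear output is not included.

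\begin{theorem}\label{thm:main}
Let $K\subset\R^k$ be compact, let $f:K\to\R$ be continuous and monotone, and let $\epsilon>0$. Then some network $N\in\M_k$ satisfies $|N-f|<\epsilon$ on $K$.
\end{theorem}

Variables in which $f$ is non-increasing are handled by changing their sign, and vector-valued targets by treating each output separately. The proof uses only that $\tilde\rho$ is continuous, non-decreasing, bounded and non-constant, so it also covers the sigmoid networks of \cite{daniels}.

\subsection{The number of layers}

The formula used for Lemma~\ref{lem:graph} also recovers the constant depth of \cite{mikulincer}, here on any compact set.

\begin{corollary}\label{cor:three}
In Theorem~\ref{thm:main} one may take $N\in\M_{\min(k,3)}$.
\end{corollary}

No further layer can be saved, even by using $\breve\rho$ and $\hat\rho$.

\begin{proposition}\label{prop:lower}
Consider networks with non-negative weights and a linear output, in which each hidden neuron may have any non-decreasing activation.
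\begin{enumerate}
\item[(i)] Every such network with one hidden layer has uniform distance at least $1/4$ from $\min(x_1,x_2)$ on $[0,2]^2$.
\item[(ii)] There is a continuous monotone function on $[-4,4]^3$ from which every such network with two hidden layers has uniform distance at least $1/10$.
\end{enumerate}
\end{proposition}

Shallower networks are included, since the identity is an allowed activation. Both parts extend to higher dimensions by fixing the additional variables. The failure of one hidden layer is known \cite{daniels,mikulincer}. Part (ii) uses only eight points, so it answers the question of \cite{mikulincer} negatively for both interpolation and approximation.

\section{Comparison with earlier proofs}

Table~\ref{tab:compare} records what each argument establishes.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{llll}
\toprule
Proof & Domain & Activation & Hidden layers\\
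\midrule
Daniels and Velikova \cite{daniels} & compact set & sigmoid & $k$, with skip connections\\
Runje and Shankaranarayana \cite{runje} & compact set & $\tilde\rho$ & $k$, by way of \cite{daniels}\\
Mikulincer and Reichman \cite{mikulincer} & cube or finite set & threshold & $3$\\
Sartor et al.\ \cite{sartor} & finite set & alternately saturating & $3$\\
\textbf{Theorem~\ref{thm:main}} & compact set & $\tilde\rho$ or sigmoid & $k$\\
\textbf{Corollary~\ref{cor:three}} & compact set & $\tilde\rho$ or sigmoid & $\min(k,3)$\\
\bottomrule
\end{tabular}
\caption{Approximation results for networks with non-negative weights}
\label{tab:compare}
\end{table}

\paragraph{Proofs by induction:} The proof in \cite{daniels,runje} mollifies $f$, which requires values outside $K$, and perturbs it to be strictly increasing. It then discretizes an integral, applies the implicit function theorem, approximates inside the discontinuous Heaviside function, and changes the activation. Of these steps, only a finite sum over levels remains in our proof. Separation is a strict inequality on compact sets, so no error has to be tracked from one layer to the next. The skip connection for $x_k$ is also gone.

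\paragraph{Proofs by interpolation:} To reach Theorem~\ref{thm:main} from \cite{mikulincer}, one needs their layer-by-layer construction and grid argument, followed by three more steps: a monotone extension from $K$ to a cube, a replacement of the threshold units, and different constructions for $k=1$ and $k=2$. Starting from \cite{sartor} saves only the second of these. Our proof has no grid, extension or threshold network, and it treats all $k$ by one argument. The construction of \cite{mikulincer} does give bounds on the width, which Theorem~\ref{thm:main} does not address.

\begin{thebibliography}{9}

\bibitem{brosowski} B. Brosowski and F. Deutsch. An elementary proof of the Stone--Weierstrass theorem. \emph{Proc. Amer. Math. Soc.}, 81:89--92, 1981.

\bibitem{daniels} H. Daniels and M. Velikova. Monotone and partially monotone neural networks. \emph{IEEE Trans. Neural Networks}, 21(6):906--917, 2010.

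\bibitem{mcshane} E. J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.

\bibitem{mikulincer} D. Mikulincer and D. Reichman. Size and depth of monotone neural networks: interpolation and approximation. In \emph{NeurIPS}, 2022. arXiv:2207.05275.

\bibitem{minguzzi} E. Minguzzi. A Stone--Weierstrass approximation theorem for monotone functions. arXiv:2512.03633, 2025.

\bibitem{monico} C. Monico. An elementary proof of a universal approximation theorem. arXiv:2406.10002, 2024.

\bibitem{runje} D. Runje and S. M. Shankaranarayana. Constrained monotonic neural networks. In \emph{ICML}, PMLR 202:29338--29353, 2023. arXiv:2205.11775.

\bibitem{sartor} D. Sartor, A. Sinigaglia and G. A. Susto. Advancing constrained monotonic neural networks: achieving universal approximation beyond bounded activations. In \emph{ICML}, PMLR 267:52995--53018, 2025. arXiv:2505.02537.

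\bibitem{sung} C. Sung. Geometric separation and constructive universal approximation with two hidden layers. arXiv:2602.12482, 2026.

\end{thebibliography}

\appendix

\section{Detailed proofs}\label{app:proofs}

\subsection{The approximation theorem}\label{app:main}

The three statements are repeated so that the argument can be read in one place.

\begin{restated}{Lemma~\ref{lem:graph}}
Let $A,B\subset\R^k$ be non-empty compact sets such that $\va\not\le\vb$ for all $\va\in A$ and $\vb\in B$. Then there is a continuous monotone function $h$ on $\R^{k-1}$ (a constant if $k=1$) such that $x_k+h(x_1,\dots,x_{k-1})$ separates $A$ from $B$.
\end{restated}

\begin{proof}
For $L>0$ put
\begin{equation}\label{eq:q}
q_L(\va,\vx)=\frac1L+(x_k-a_k)+L\sum_{i<k}\min(x_i-a_i,\,0).
\end{equation}
Each pair $(\va,\vb)\in A\times B$ has $b_i<a_i$ for some $i\le k$, so $q_L(\va,\vb)<0$ for large $L$. Thus the open sets $\{q_L<0\}$, which increase with $L$, cover the compact set $A\times B$, and one of them contains it. Fix that $L$ and let
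\[
g(\vx)=\max_{\va\in A}q_L(\va,\vx).
\]
Then $g<0$ on $B$, while $g(\va)\ge q_L(\va,\va)=1/L$ for $\va\in A$. Finally, $h=g-x_k$ is a maximum of monotone functions of $x_1,\dots,x_{k-1}$ with a common Lipschitz constant, so it is monotone and continuous.
\end{proof}

\begin{restated}{Lemma~\ref{lem:levels}}
Let $f$ be continuous on a non-empty compact set $K\subset\R^k$, and let $d\ge1$. Suppose that whenever $\min f\le s<t\le\max f$, some member of $\M_{d-1}$ separates $\{f\ge t\}$ from $\{f\le s\}$. Then $f$ is a uniform limit on $K$ of members of $\M_d$.
\end{restated}

\begin{proof}
Constants lie in $\M_d$, so after shifting and scaling we may assume $\min f=0$ and $\max f=1$. Fix $n\ge1$. For $j=1,\dots,n$, let $g_j\in\M_{d-1}$ separate $A_j=\{nf\ge j\}$ from $B_j=\{nf\le j-1\}$. These sets are compact, so for large $\lambda$ the functions $u_j=\sigma(\lambda g_j)\in\M_d$ satisfy
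\[
0\le u_j\le1,\qquad u_j\ge1-\tfrac1n\ \text{ on }A_j,\qquad u_j\le\tfrac1n\ \text{ on }B_j .
\]
Given $\vx\in K$, choose $m\in\{1,\dots,n\}$ with $m-1\le nf(\vx)\le m$. Then $\vx\in A_j$ for $j<m$ and $\vx\in B_j$ for $j>m$, so $m-2\le\sum_ju_j(\vx)\le m+1$. Hence $\frac1n\sum_ju_j\in\M_d$ is within $2/n$ of $f$ on $K$.
\end{proof}

\begin{restated}{Theorem~\ref{thm:main}}
Let $K\subset\R^k$ be compact, let $f:K\to\R$ be continuous and monotone, and let $\epsilon>0$. Then some network $N\in\M_k$ satisfies $|N-f|<\epsilon$ on $K$.
\end{restated}

\begin{proof}
We may assume $K\ne\emptyset$. We use induction on $k$ and check the hypothesis of Lemma~\ref{lem:levels} with $d=k$. Let $\min f\le s<t\le\max f$. Since $f$ is continuous and monotone, Lemma~\ref{lem:graph} applies to $A=\{f\ge t\}$ and $B=\{f\le s\}$, and gives a separating function $g=x_k+h$.

If $k=1$, then $g\in\M_0$, as required. If $k>1$, each of $x_k$ and $h$ is a continuous monotone function of some $k-1$ of the coordinates. By the induction hypothesis on the corresponding projections of $K$, each is a uniform limit on $K$ of members of $\M_{k-1}$, and hence so is $g$. Any approximant with error less than $\min_{A\cup B}|g|>0$ also separates $A$ from $B$.
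\end{proof}

\subsection{The number of layers and the condition on the activation}\label{app:depth}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
By Theorem~\ref{thm:main} and Lemma~\ref{lem:levels}, it suffices to separate the sets $A$ and $B$ of the last proof by a member of $\M_2$. We use a finite union, as in \cite{mikulincer,monico}.

Take $L$ as in the proof of Lemma~\ref{lem:graph}. For $\va\in A$, the function $q_L(\va,\cdot)$ separates $\{\va\}$ from $B$, and by \eqref{eq:q} it is a sum of continuous monotone functions of one variable. By the case $k=1$ of Theorem~\ref{thm:main}, some $g_{\va}\in\M_1$ also separates $\{\va\}$ from $B$. Choose a finite $F\subseteq A$ such that the open sets $\{g_{\va}>0\}$, $\va\in F$, cover $A$. Then $\max_{\va\in F}g_{\va}$ has a positive minimum on $A$ and a negative maximum on $B$. So for large $\lambda$, the function $\sum_{\va\in F}\sigma(\lambda g_{\va})-\frac12\in\M_2$ separates $A$ from $B$.
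\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
A neuron in the first hidden layer computes $\varphi(\vw\cdot\vx)$, where $\vw\ge\mathbf0$ and $\varphi$ is non-decreasing and includes the bias. Let $N$ be the network and $\epsilon$ its uniform error.

(i) This adapts the example of \cite{mikulincer}. We have $0\le2\min(w_1,w_2)$ and $w_1+w_2\le2\max(w_1,w_2)$. Applying $\varphi$ and summing over the neurons gives $N(0,0)+N(1,1)\le N(2,0)+N(0,2)$. Hence $1-2\epsilon\le2\epsilon$.

(ii) Let
\[
\vp_1=(-4,-1,2),\quad \vp_2=(-1,2,-4),\quad \vp_3=(2,-4,-1),\quad \ve=(4,4,4).
\]
With indices modulo $3$ we have $2\vp_j+\vp_{j+1}\le\mathbf0$. For $\vw\ge\mathbf0$, the numbers $s_j=\vw\cdot\vp_j$ therefore satisfy $2s_j+s_{j+1}\le0$. If none is positive, then $s_j\le-s_j$ for all $j$. Otherwise we may assume $s_1>0$ by cyclic symmetry. Then $s_1+s_2<0$ and $s_3<0$, so $s_1\le-s_2$, $s_2\le-s_1$ and $s_3\le-s_3$. In both cases $\sum_j\varphi(s_j)\le\sum_j\varphi(-s_j)$.

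Summing over the first layer, the pre-activation $g$ of any neuron in the second layer satisfies $\sum_jg(\vp_j)\le\sum_jg(-\vp_j)$. So $g(\vp_j)\le g(-\vp_j)$ for at least one $j$, and the output $u$ of that neuron has $u(\vp_j)-u(-\vp_j)\le0$. For the other two indices this difference is at most $u(\ve)-u(-\ve)$, since $u$ is monotone and $\vp_j\le\ve$. Summing over the second layer gives
\begin{equation}\label{eq:obstruction}
\sum_{j=1}^3\bigl(N(\vp_j)-N(-\vp_j)\bigr)\le2\bigl(N(\ve)-N(-\ve)\bigr).
\end{equation}

Let $f(\vx)$ be $1+\max_j\min_i(\vx-\vp_j)_i$ truncated to $[0,1]$. This function is continuous and monotone, and it equals $1$ at each $\vp_j$ and at $\ve$. Every sum $\vp_j+\vp_l$ is a cyclic shift of $(-8,-2,4)$ or $(-5,1,-2)$, so it has a coordinate that is at least $1$. Hence $f$ vanishes at each $-\vp_l$, and by monotonicity at $-\ve$. Now \eqref{eq:obstruction} gives $3(1-2\epsilon)\le2(1+2\epsilon)$, that is, $\epsilon\ge1/10$.
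\end{proof}

Finally, we check that $r>0$ cannot be dropped from the theorem, even if all three activations are allowed. If $r=0$, then $\tilde\rho=0$. A network with one input and at most one hidden layer is then a sum of a convex and a concave non-decreasing function, so
\[
N(2)-N(1)\le\bigl(N(3)-N(2)\bigr)+\bigl(N(1)-N(0)\bigr).
\]
This inequality passes to uniform limits on $[0,3]$, and it fails for $\min(1,\max(0,x-1))$.

\end{document}
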